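# A Direct Convergence Proof for the Regularization Inertial Proximal Point Algorithm in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Buong and Tuyen on strong convergence of the regularization inertial proximal point algorithm. The setting is a finite family of nonexpansive mappings with a common fixed point in a uniformly convex and uniformly smooth Banach space. The proof minimizes the upper limit of weighted mean square distances to the iterates, and it uses neither the Tikhonov regularization path nor Reich's theorem. For step sizes $c_n>0$ and regularization parameters $\alpha_n>0$, it requires only that $\alpha_n\to0$, that $\sum c_n\alpha_n=\infty$, and that the inertial term be $o(c_n\alpha_n)$. If also $\inf c_n>0$, the argument extends to finite-dimensional approximations by norm-one projections whose error at each solution is $o(\alpha_n)$.

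**Mathematics Subject Classification:** 47H09, 47H06, 47J25

**Keywords:** Nonexpansive mapping, inertial proximal point algorithm, regularization, asymptotic center, weighted mean

## 1. Introduction

Throughout, $E$ is a real Banach space that is uniformly convex and uniformly smooth, and $\langle x,f\rangle$ is the value of $f\in E^*$ at $x\in E$.

**Definition 1.1.** The *normalized duality mapping* $j$ assigns to $x\in E$ the unique functional $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2$ and $\|j(x)\|=\|x\|$.

We use the following standard facts [13]. The space $E$ is reflexive, $j$ is odd and uniformly continuous on bounded sets, and

$$\|x+h\|^2\le\|x\|^2+2\langle h,j(x+h)\rangle\qquad(x,h\in E).\tag{1.1}$$

Uniform convexity will be used in the form given by Xu [15, Theorem 2]: for each $r>0$ there is a continuous, strictly increasing, convex function $g_r:[0,\infty)\to[0,\infty)$ with $g_r(0)=0$ such that

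$$\Big\|\frac{x+y}{2}\Big\|^2+g_r(\|x-y\|)\le\frac{\|x\|^2+\|y\|^2}{2}\qquad(\|x\|,\|y\|\le r).\tag{1.2}$$

**Definition 1.2.** A mapping $T:E\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$. Its set of fixed points is denoted by $F(T)$.

Let $T_1,\dots,T_N:E\to E$ be nonexpansive, put $A_i=I-T_i$, and assume that

$$C:=\bigcap_{i=1}^N F(T_i)\neq\emptyset .$$

The convex feasibility problem asks for a point of $C$. Buong and Tuyen [6] combined the inertial proximal method of Alvarez and Attouch [1] with the regularized proximal method of Ryazantseva [12]. Starting from $u_0,u_1\in E$, they define $u_{n+1}$ for $n\ge1$ by

$$c_n\Big(\sum_{i=1}^N A_iu_{n+1}+\alpha_nu_{n+1}\Big)+u_{n+1}-u_n=\gamma_n(u_n-u_{n-1}),\tag{1.3}$$

where $c_n,\alpha_n>0$ and $\gamma_n\ge0$. Their main result is the following.

**Theorem 1.1** [6, Theorem 2.2]. *Put $b_n=c_n\alpha_n/(1+c_n\alpha_n)$ and suppose that*

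*(i) $0<c_0<c_n<C_0$, $0\le\gamma_n<\gamma_0$ and $\alpha_n\searrow0$;*

*(ii) $\sum b_n=\infty$ and $\sum\gamma_nb_n^{-1}\|u_n-u_{n-1}\|<\infty$;*

*(iii) $(\alpha_n-\alpha_{n+1})/(\alpha_nb_n)\to0$.*

*Then $\{u_n\}$ converges strongly to a point of $C$.*

The proof in [6] compares $u_n$ with the solution $x_n$ of $\sum_iA_ix+\alpha_nx=0$. It quotes from [5] an estimate for $\|x_{n+1}-x_n\|$ and the convergence of $\{x_n\}$ to a point of $C$. This convergence is the hard part. In substance it is Reich's theorem on resolvents [11].

Later work of Aoyama and Toyoda [2], [3] provides a second route. A change of variables turns (1.3) into a Halpern-type proximal iteration with anchors tending to $0$. Their results (see [3, Theorem 4.5 and Corollary 4.8]) cover such iterations when the steps are bounded away from zero, and need no condition like (iii). The argument in [3] again rests on Reich's theorem. It then transfers a variational inequality from the path to the iterates, and finishes with Maingé's lemma [9] and a lemma on recursive inequalities.

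Reich's theorem is itself proved by minimizing an asymptotic distance to the path, a device that goes back to Edelstein [7]. Takahashi and Ueda [14] carry this out with a Banach limit and Morales [10] with an upper limit. Kohlenbach and Sipoş [8] give an account of Morales's proof and a version for uniformly convex spaces.

In this paper the minimization is applied directly to the iterates. What it needs from the path is that $A_ix_n\to0$ and $\langle x_n,j(x_n-p)\rangle\le0$ for $p\in C$. We show that one telescoping sum gives the iterates adequate substitutes for both properties *in a weighted mean*, and that the same sum turns convergence in the mean into convergence. The path, its stability estimate, the comparison with it and the lemmas on real sequences all become unnecessary. No subsequence or Banach limit is taken.

The minimization device belongs to the authors just cited. The one-step estimate below is the usual one for Halpern-type methods, and averaging along an orbit is familiar from nonlinear ergodic theory [4]. The contribution here is their combination into a direct proof.

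## 2. Main results

We first record the well-known strengthening of accretivity that follows from (1.2).

**Lemma 2.1.** *If $T$ is nonexpansive, $A=I-T$ and $\|x-y\|\le r$, then*

$$\langle Ax-Ay,\,j(x-y)\rangle\ge g_r(\|Ax-Ay\|).$$

*Proof.* Put $a=x-y$, $b=Tx-Ty$ and $m=(a+b)/2$. Since $\|b\|\le\|a\|$, inequality (1.2) gives

$$\langle a-b,j(a)\rangle=2\|a\|^2-2\langle m,j(a)\rangle\ge\|a\|^2-\|m\|^2\ge g_r(\|a-b\|).\qquad\blacksquare$$

Write $\lambda_n=c_n\alpha_n$. Equation (1.3) determines $u_{n+1}$ uniquely, because it says that $u_{n+1}$ is a fixed point of the strict contraction

$$x\mapsto\frac{u_n+\gamma_n(u_n-u_{n-1})+c_n\sum_iT_ix}{1+\lambda_n+Nc_n}.$$

**Theorem 2.2.** *Let $E$ be uniformly convex and uniformly smooth, and let $T_1,\dots,T_N:E\to E$ be nonexpansive with $C\ne\emptyset$. Let $\{u_n\}$ be given by (1.3), with $c_n,\alpha_n>0$ and $\gamma_n\ge0$. Suppose that*

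*(a) $\alpha_n\to0$ and $\sum\lambda_n=\infty$;*

*(b) $\varepsilon_n:=\gamma_n\|u_n-u_{n-1}\|/\lambda_n\to0$.*

*Then $\{u_n\}$ converges strongly to a point $q\in C$. It is the only point of $C$ satisfying $\langle q,j(q-p)\rangle\le0$ for all $p\in C$.*

Since $b_n\le\lambda_n$, conditions (i) and (ii) imply (a) and (b). Thus Theorem 2.2 contains Theorem 1.1.

*Proof.* Put $W_1=1$ and $W_{k+1}=(1+\lambda_k)W_k$. For a real sequence $\{s_k\}$ define

$$M_n[s_k]=\frac{1}{W_{n+1}-1}\sum_{k=1}^n\lambda_kW_k\,s_k .$$

This is an average, because $\sum_{k\le n}\lambda_kW_k=W_{n+1}-1$. The total weight tends to infinity by (a). Hence finitely many terms do not affect $\limsup_nM_n[s_k]$, and $s_k\to s$ implies $M_n[s_k]\to s$.

*Step 1: the one-step estimate.* Fix $p\in C$ and put

$$d_n=\|u_n-p\|,\qquad D_n=\sum_i\langle A_iu_{n+1},j(u_{n+1}-p)\rangle,\qquad G_p(x)=\|x-p\|^2+2\langle p,j(x-p)\rangle .$$

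Since $A_ip=0$, Lemma 2.1 gives $D_n\ge0$. Pairing (1.3) with $j(u_{n+1}-p)$ yields

$$(1+\lambda_n)d_{n+1}^2+\lambda_n\langle p,j(u_{n+1}-p)\rangle+c_nD_n\le(d_n+\lambda_n\varepsilon_n)\,d_{n+1}.\tag{2.1}$$

In particular $(1+\lambda_n)d_{n+1}\le d_n+\lambda_n(\|p\|+\varepsilon_n)$. So $d_{n+1}\le\max\{d_n,\|p\|+\sup_k\varepsilon_k\}$, and $\{u_n\}$ is bounded. Doubling (2.1) and using $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$, we obtain

$$(1+\lambda_n)d_{n+1}^2+\lambda_n\Big(G_p(u_{n+1})+\frac{2D_n}{\alpha_n}\Big)\le d_n^2+\lambda_n\delta_n,\qquad\delta_n\to0,\tag{2.2}$$

with $\delta_n=2\varepsilon_nd_{n+1}$.

*Step 2: averaging.* Multiply (2.2) by $W_n$ and sum. The terms $W_nd_n^2$ telescope, and division by $W_{n+1}-1$ gives

$$d_{n+1}^2+M_n[G_p(u_{k+1})]+2M_n[D_k/\alpha_k]\le\frac{d_1^2}{W_{n+1}-1}+M_n[\delta_k].$$

The right side tends to $0$. As $D_k\ge0$, it follows that

$$\limsup_n\Big(\|u_{n+1}-p\|^2+M_n[G_p(u_{k+1})]\Big)\le0\qquad\text{for every }p\in C.\tag{2.3}$$

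Since $G_p(u_{k+1})$ is bounded, it also follows that $M_n[D_k/\alpha_k]\le K$ for some constant $K$. For any $\eta>0$ we have $D_k\le\eta D_k/\alpha_k$ for large $k$, so $\limsup_nM_n[D_k]\le\eta K$. Thus $M_n[D_k]\to0$. For $r$ large enough, Jensen's inequality and Lemma 2.1 give $g_r\big(M_n[\|A_iu_{k+1}\|]\big)\le M_n[D_k]$. Therefore

$$M_n[\|A_iu_{k+1}\|]\to0\qquad(i=1,\dots,N).\tag{2.4}$$

*Step 3: the center lies in $C$.* Define

$$\varphi(x)=\limsup_nM_n[\|u_{k+1}-x\|^2]\qquad(x\in E).$$

This function is convex, is Lipschitz on bounded sets, and tends to infinity with $\|x\|$. By reflexivity it attains its minimum at some $q\in E$.

We have $\|u_{k+1}-T_iq\|\le\|u_{k+1}-q\|+\|A_iu_{k+1}\|$, and all these terms are bounded. Squaring and using (2.4) gives $\varphi(T_iq)\le\varphi(q)$. Now apply (1.2) to $u_{k+1}-q$ and $u_{k+1}-T_iq$, with $r$ large enough:

$$\varphi\Big(\frac{q+T_iq}{2}\Big)+g_r(\|q-T_iq\|)\le\frac{\varphi(q)+\varphi(T_iq)}{2}\le\varphi(q).$$

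Minimality of $\varphi(q)$ forces $T_iq=q$ for each $i$. So $q\in C$.

*Step 4: the center is the limit.* Let $0<t<1$. By (1.1) and the uniform continuity of $j$,

$$\begin{aligned}\|u_{k+1}-(1-t)q\|^2&\le\|u_{k+1}-q\|^2+2t\langle q,j(u_{k+1}-q)\rangle+t\,\omega(t)\\&=(1-t)\|u_{k+1}-q\|^2+t\,G_q(u_{k+1})+t\,\omega(t),\end{aligned}$$

where $\omega(t)$ does not depend on $k$ and tends to $0$ as $t\to0$. By (2.3) with $p=q$, we have $\limsup_nM_n[G_q(u_{k+1})]\le0$. Hence

$$\varphi(q)\le\varphi((1-t)q)\le(1-t)\varphi(q)+t\,\omega(t).$$

Thus $\varphi(q)\le\omega(t)$ for all $t\in(0,1)$, which means that $\varphi(q)=0$. By the Cauchy–Schwarz inequality $M_n[\|u_{k+1}-q\|]\to0$ as well, so $M_n[G_q(u_{k+1})]\to0$. Now (2.3) with $p=q$ says that $u_n\to q$.

To identify the limit, let $n\to\infty$ in (2.3). This gives $2\langle q,j(q-p)\rangle=\|q-p\|^2+G_p(q)\le0$ for every $p\in C$. If $q'\in C$ has the same property, then $\|q-q'\|^2=\langle q,j(q-q')\rangle+\langle q',j(q'-q)\rangle\le0$. $\blacksquare$

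The same proof handles the finite-dimensional scheme of [6]. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces of $E$, and let $P_n$ be a linear projection of $E$ onto $E_n$ with $\|P_n\|=1$. Given $v_0,v_1\in E_1$, define $v_{n+1}\in E_n$ by

$$c_n\Big(\sum_{i=1}^NP_nA_iv_{n+1}+\alpha_nv_{n+1}\Big)+v_{n+1}-v_n=\gamma_n(v_n-v_{n-1}).\tag{2.5}$$

The contraction argument above, applied in $E_n$ to the mappings $P_nT_i$, shows that $v_{n+1}$ exists and is unique.

**Theorem 2.3.** *Let $E$ and $T_i$ be as in Theorem 2.2, and let $\{v_n\}$ be given by (2.5) with norm-one projections $P_n$. Suppose that (a) holds and that (b) holds with $v_n$ in place of $u_n$. Suppose also that $\inf c_n>0$ and that $\|p-P_np\|=o(\alpha_n)$ for each $p\in C$. Then $\{v_n\}$ converges strongly to the point $q$ characterized in Theorem 2.2.*

*Proof.* Fix $p\in C$ and put $p_n=P_np$ and $h_n=\|p-p_n\|$. Then $h_n$ is both $o(\alpha_n)$ and $o(\lambda_n)$. Set

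$$d_n=\|v_n-p\|,\quad a_n=\|v_{n+1}-p_n\|,\quad j_n=j(v_{n+1}-p_n),\quad D_n=\sum_i\langle A_iv_{n+1}-A_ip_n,j_n\rangle\ge0 .$$

The functional $P_n^*j_n$ has norm at most $a_n$ and takes the value $a_n^2$ at $v_{n+1}-p_n\in E_n$. Hence $P_n^*j_n=j_n$. Moreover $\|A_ip_n\|\le2h_n$ and $\|v_n-p_n\|\le d_n+h_n$. Pairing (2.5) with $j_n$ therefore gives

$$(1+\lambda_n)a_n^2+\lambda_n\langle p_n,j_n\rangle+c_nD_n\le(d_n+\lambda_n\varepsilon_n')\,a_n,\tag{2.6}$$

where $\varepsilon_n'=\big(\gamma_n\|v_n-v_{n-1}\|+(1+2Nc_n)h_n\big)/\lambda_n\to0$.

Since $|a_n-d_{n+1}|\le h_n$, we get $(1+\lambda_n)d_{n+1}\le d_n+\lambda_n(\|p\|+o(1))$, so $\{v_n\}$ is bounded. Consequently

$$a_n^2-d_{n+1}^2=O(h_n),\qquad\langle p_n,j_n\rangle-\langle p,j(v_{n+1}-p)\rangle\to0 .$$

Doubling (2.6) as in Step 1 now gives (2.2) for $\{v_n\}$, with the present $D_n$ and some $\delta_n\to0$.

Step 2 then yields (2.3) for $\{v_n\}$, together with $M_n[\|A_iv_{k+1}-A_ip_k\|]\to0$. As $A_ip_k\to0$, (2.4) holds for $\{v_n\}$ too. The rest of the proof of Theorem 2.2 uses only boundedness, (2.3) and (2.4), so it applies unchanged. $\blacksquare$

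**Remark 2.4.** Theorem 2.3 does not need the Fréchet differentiability assumed in [6, Theorem 2.3]. It does add two hypotheses to the statement printed there.

The first is $\|P_n\|=1$. This supplies the accretivity of $P_nA_i$ on $E_n$, which the proof in [6] uses.

The second is (b). The statement in [6] places no condition on the inertial term, and its proof omits that term, but some condition is necessary. Take $E=E_n=\mathbb R$, $N=1$, $T_1=I$, $c_n=1$, $\alpha_n=n^{-1/2}$ and $\gamma_n=2+4\alpha_n$. All the printed hypotheses hold, yet $v_n=2^n$ solves (2.5).

**Remark 2.5.** Condition (b) can be enforced during the computation by choosing

$$0\le\gamma_n\le\frac{\lambda_n}{n\,(1+\|u_n-u_{n-1}\|)} .$$

Theorem 2.2 then applies, for example, to $c_n=1$ and $\alpha_n=1/n$, for which (iii) fails. It also applies to $c_n=\alpha_n=n^{-1/2}$, where the steps tend to zero.
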